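# Thermal reverse annealing reaches parametrically farther than quantum in the $p$-spin model at large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse annealing avoids the discontinuous transition of the $p$-spin model only if the fraction $x$ of wrong spins in the initial guess is small. Numerical phase diagrams suggest that it hardly matters whether the fluctuations are quantum (ARA) or thermal (SRA). We determine the largest admissible $x$, the "reach", in the two-pattern $p$-spin model. At fixed pattern weight $\alpha<1$ and large odd $p$, it is asymptotically $C_\alpha p^{-3/2}$ for ARA and $2(1-\alpha)/[(1+\alpha)p\log p]$ for SRA, so the ratio of the two diverges. For every odd $p\ge3$, we also convert a transition-free ARA path, at any temperature, into an SRA path that stays in equilibrium until half of the wrong spins are corrected. Zero-temperature descent then finds the ground state. The ordering of the phase diagrams is not universal: in a mixture of three-spin and very high-order interactions, there are guesses for which ARA avoids all transitions and SRA cannot.

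## I. Introduction

Reverse annealing searches for the ground state of an Ising Hamiltonian $H_0$ starting from a guess $\epsilon_j=\pm1$, called the marked state [1]. Adiabatic reverse annealing (ARA) uses

$$H(s,\lambda)=sH_0-(1-s)(1-\lambda)\sum_j\epsilon_j\hat\sigma^z_j-(1-s)\lambda\sum_j\hat\sigma^x_j, \tag{1}$$

and follows a path from $s=\lambda=0$ to $s=1$. In mean-field models discontinuous transitions come with exponentially small gaps [2], so one looks for a path that avoids them.

Ohkuwa, Nishimori and Lidar [3] found such paths in the $p$-spin model when the guess is good enough, and computed the threshold numerically for $p=3,5,7,11$. The dynamics was studied in Ref. [4]. Baldwin [5] then introduced simulated reverse annealing (SRA), a Metropolis algorithm in which a temperature $(1-s)\lambda$ replaces the transverse field. In a numerical scan of a two-pattern model, SRA succeeded wherever ARA did and in a thin additional region. Ref. [5] concluded that the source of the fluctuations is immaterial, in line with earlier findings for the Hopfield model [6]. Le and Baldwin [7] found that a bath can slightly enlarge the successful region of ARA. Refs. [5,7] both ask whether tuning field and temperature together gains anything further.

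Here we ask how the required quality of the guess depends on the kind of fluctuation as the wells of $H_0$ become narrow. Call the supremum of the error fractions that admit a transition-free path the *reach*. For the model of Ref. [5], with the weight $\alpha\in[0,1)$ of the second pattern fixed and odd $p\to\infty$, we prove

$$x_{\rm ARA}\sim\frac{C_\alpha}{p^{3/2}},\qquad x_{\rm SRA}\sim\frac{2(1-\alpha)}{(1+\alpha)\,p\log p}, \tag{2}$$

where $C_\alpha$ is given below and $C_0=\sqrt{32/27}$. The thin region of Ref. [5] therefore grows to contain almost every $x$ at which SRA succeeds.

The reason is that the fluctuations must loosen the wrong spins while leaving the right ones pinned. A spin in a strong field $z$ is misaligned with probability of order $z^{-2}$ under a transverse field, but with exponentially small probability under a temperature.

We also give an exact comparison at each odd $p\ge3$. After a rescaling, SRA can follow any continuous branch of ARA minima, at any temperature, until half of the wrong spins are corrected. Descent completes the search. This proves a dynamical form of the numerical finding of Ref. [5], and shows in the same sense that combining the two fluctuations gains nothing.

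Lastly, we exhibit a mixed ferromagnet whose phase diagrams are ordered the other way. Separations between forward quantum and thermal annealing are known for spiked and other non-smooth costs [8]. In our example the energy density is a fixed polynomial with positive coefficients.

Two limits should be noted. At fixed small $p$, we do not prove that the SRA counterpart of an ARA path is transition-free to its end, since the final descent may cross a phase boundary. Also, Eq. (2) concerns phase diagrams: at fixed $\alpha$ and large $p$, guesses within either reach already descend to the ground state. We therefore prove a dynamical separation as well, which covers marked states that are strict local minima.

Section II defines the models, Sec. III derives the reach, and Sec. IV compares the protocols directly. We conclude in Sec. V. Two technical arguments are given in appendices.

## II. Models

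Except where stated otherwise, we take

$$H_0=-Nf(m,q),\qquad f=m^p+\alpha q^p, \tag{3}$$

where $m=N^{-1}\sum_j\hat\sigma_j^z$ and $q=N^{-1}\sum_j\epsilon_j\hat\sigma_j^z$. Here $p\ge3$ is odd, $n\equiv p-1$, and $0\le\alpha<1$. The ground state is all-up, and a fraction $x\in(0,1/2)$ of the marked state points down. Let $u$ and $d$ be the magnetizations per spin of the groups with $\epsilon_j=1$ and $\epsilon_j=-1$. Then $m=(1-x)u+xd$ and $q=(1-x)u-xd$.

A single spin with longitudinal field $z$, transverse field $\Gamma$ and temperature $T$ has magnetization

$$v(z)=\frac{z}{\sqrt{z^2+\Gamma^2}}\tanh\frac{\sqrt{z^2+\Gamma^2}}{T}. \tag{4}$$

Let $\varphi$ be the inverse function and $K(v)=\int_0^v\varphi$, with $K=0$ if $\Gamma=T=0$. Up to a constant, the free energy landscape derived in Ref. [5] is

$$\Phi(u,d)=(1-x)K(u)+xK(d)-hq-Jf(m,q), \tag{5}$$

with $J=s$ and $h=(1-s)(1-\lambda)$. All our thermodynamic statements concern this function on $[-1,1]^2$. The two protocols have

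$$\varphi(v)=\frac{\Gamma v}{\sqrt{1-v^2}}\quad(\text{ARA},\ T=0),\qquad \varphi(v)=T\operatorname{artanh}v\quad(\text{SRA},\ \Gamma=0). \tag{6}$$

Only ratios of the nonnegative parameters $(J,h,\Gamma,T)\neq0$ matter, and we normalize them as convenient.

A protocol *succeeds* if there is a continuous path from $s=\lambda=0$ to $s=1$ along which $\Phi$ has a unique global minimizer. The path need not be monotone in $s$.

More generally, an *escaping branch* is a continuous family of local minima along a continuous parameter path, $0\le t\le1$, which begins with $J=0<h$ and ends with $d>0$. A unique minimizer varies continuously, so success provides an escaping branch.

We will use two elementary facts. If $\Gamma+T>0$, local minima lie in the open square, and stationary points satisfy

$$\varphi(u)+\varphi(d)=2Jp\,m^n,\qquad \varphi(u)-\varphi(d)=2h+2\alpha Jp\,q^n. \tag{7}$$

Since $n$ is even, they have $|d|\le u$.

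If $\Gamma=T=0$, local minima have $u=1$ and $d=\pm1$. Indeed, $\Phi$ is then strictly decreasing in $u$, and at $u=1$ it is strictly concave or strictly monotone in $d$.

## III. Free energy landscapes

### A. The halfway point

Our upper bounds all come from the moment at which half of the wrong spins have been corrected.

**Lemma 1.** *On an escaping branch, let $t_1=\inf\{t:d(t)>0\}$. Then $0<t_1<1$, and at $t_1$ we have $d=0<u<1$ and $\Gamma+T>0$.*

*Proof.* Since $d(0)<0<d(1)$, we have $0<t_1<1$ and $d(t_1)=0$. This excludes $\Gamma=T=0$. Equation (4) gives $\varphi(u)\ge\max(\Gamma,T)u$. At nearby times with $d>0$ we have $0<m\le u$, so Eq. (7) gives $\varphi(u)\le2Jpu^n$. As $n\ge2$, these inequalities keep $u$ bounded away from zero. ∎

At this point $m=q=(1-x)u$ and $2Jpm^n=\varphi(u)$. In the variables $((1-x)u,\,xd)$, the Hessian of $\Phi$ is $n\varphi(u)/(2m)$ times

$$\mathsf M(y,\zeta)=\begin{pmatrix}1/y-(1+\alpha)&-(1-\alpha)\\-(1-\alpha)&2/\zeta-(1+\alpha)\end{pmatrix}, \tag{8}$$

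where

$$y=\frac{n\varphi(u)}{2u\varphi'(u)},\qquad \zeta=\frac{nx}{1-x}\,\frac{\varphi(u)}{u\varphi'(0)}. \tag{9}$$

This matrix is positive semidefinite exactly when

$$y<\frac1{1+\alpha},\qquad \zeta\le2L(y),\qquad L(y)\equiv\frac{1-(1+\alpha)y}{1+\alpha-4\alpha y}. \tag{10}$$

It is positive definite when the second inequality is also strict. Note that $L(y)\le1/(1+\alpha)$. Also $L(y)\le1-y$, because

$$(1-y)(1+\alpha-4\alpha y)-[1-(1+\alpha)y]=\alpha(1-2y)^2.$$

**Theorem 1.** *For every odd $p\ge3$ and $\alpha\in[0,1)$, zero-temperature ARA has an escaping branch only if*

$$\frac{x}{1-x}\le\sqrt{\frac{32}{27}}\,(p-1)^{-3/2}. \tag{11}$$

*Proof.* For ARA, $y=n(1-u^2)/2$ and $\zeta=n^{3/2}x/[(1-x)\sqrt{2y}]$. Hence

$$\frac{n^{3/2}x}{1-x}\le2\sqrt{2y}\,L(y)\le2\sqrt{2y}\,(1-y). \tag{12}$$

The right side is largest at $y=1/3$. ∎

The bound lies close to the numerical thresholds at $\alpha=0$, even for small $p$:

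| $p$ | 3 | 5 | 7 | 11 |
|---|---|---|---|---|
| Bound on $x$ from Eq. (11) | 0.278 | 0.120 | 0.069 | 0.033 |
| Threshold in Table I of Ref. [3] | 0.26 | 0.11 | 0.06 | 0.03 |

### B. The reach at large $p$

The sharp constants depend on global as well as local stability. Define

$$E(a)=e^a-1-a,\qquad V_y(a)=2\big(\sqrt y-\sqrt{y-a}\big)^2.$$

Let $y_\alpha$ be the largest $y>0$ such that $V_y(a)\ge(1+\alpha)E(a)$ for all $a\le y$, and put

$$C_\alpha=\max_{0<y\le y_\alpha}2\sqrt{2y}\,L(y). \tag{13}$$

Appendix A shows that $0<y_\alpha\le1/(1+\alpha)$ and that $C_0=\sqrt{32/27}$.

**Theorem 2.** *Fix $\alpha\in[0,1)$ and $\eta\in(0,1)$. For either protocol, let $x_*$ be the corresponding expression in Eq. (2). For all sufficiently large odd $p$, the protocol succeeds whenever $x\le(1-\eta)x_*$ and fails whenever $(1+\eta)x_*\le x<1/2$.*

The proof starts from an exact formula. Let $(u,d)$ be a stationary point with $u>0$, and put $m_0=(1-x)u$. Write a competing state as

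$$u'=u(1+a/p),\qquad x(d'-d)=m_0c/p.$$

Define $E_p(a)=(1+a/p)^p-1-a$ and $D(v'|v)=K(v')-K(v)-\varphi(v)(v'-v)$. The terms linear in the displacement cancel by stationarity, leaving

$$\Phi(u',d')-\Phi(u,d)=\frac{m_0\varphi(u)}{2p}\,(S-W). \tag{14}$$

Here $S$ is the cost from the fluctuations and $W$ is the gain from the interactions:

$$S=U_u(a)+\frac{2px\,D(d'|d)}{m_0\varphi(u)},\qquad U_u(a)=2\int_0^a\left[\frac{\varphi(u(1+\sigma/p))}{\varphi(u)}-1\right]\mathrm d\sigma, \tag{15}$$

$$W=\left(1+\frac{\varphi(d)}{\varphi(u)}\right)\frac m{m_0}\left[E_p\Big(\frac{m_0}{m}(a+c)\Big)+\alpha\Big(\frac qm\Big)^pE_p\Big(\frac{m_0}{q}(a-c)\Big)\right]. \tag{16}$$

*Proof of failure.* Consider any sequence of successful instances with $p\to\infty$, and take their halfway points. Setting $d=c=0$, global minimality gives

$$U_u(a)\ge(1+\alpha)E_p(a). \tag{17}$$

For ARA, pass to a subsequence on which $y\to\bar y$. If $\bar y=0$, Eq. (12) gives $xp^{3/2}\to0$. Otherwise $p(1-u)\to\bar y$. The ratio in the integrand of Eq. (15) then tends to $\sqrt{\bar y/(\bar y-\sigma)}$, locally uniformly for $\sigma<\bar y$. Hence $U_u\to V_{\bar y}$, and Eq. (17) forces $\bar y\le y_\alpha$. By Eq. (12), $\limsup xp^{3/2}\le C_\alpha$.

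For SRA, write $u=\tanh\theta$. Then $n(1-u^2)/2\le y<1$, so $1-u\le2/n$. For fixed $A>0$, it follows that

$$U_u(-A)\le2A\left[1-\frac{\operatorname{artanh}(u(1-A/p))}{\theta}\right]=A\left[2-\frac{\log p+O(1)}\theta\right].$$

Since $E_p(-A)\ge A-1$, Eq. (17) gives $\limsup(\log p)/\theta\le1-\alpha+(1+\alpha)/A$. Equation (10) gives $nx\theta\le\zeta\le2/(1+\alpha)$. Letting $A\to\infty$, we obtain $\limsup xp\log p\le2(1-\alpha)/(1+\alpha)$. ∎

Success is proved in Appendix A with an explicit path. The path holds $u$ near $1$ while it carries $d$ to a positive value, and then removes the fluctuations.

The same appendix isolates the role of the tail of the response. Take $\varphi(v)\propto v(1-v^2)^{-1/k}$ with $k>1$, so that $1-v(z)$ decays as $z^{-k}$. At fixed $\alpha$ the reach is then of order $p^{-1-1/k}$. The transverse field is the case $k=2$.

## IV. Simulated versus adiabatic reverse annealing

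### A. Thermodynamics

We now compare the protocols at fixed $p$, allowing ARA to run at any temperature. Define $\chi$ by $\chi(v^2)=1/K''(v)$. It is the single-spin susceptibility as a function of the squared magnetization $w=v^2$. For SRA it is linear, $\chi=(1-w)/T$. For zero-temperature ARA it is $(1-w)^{3/2}/\Gamma$.

**Lemma 2.** *For all $\Gamma>0$ and $T\ge0$, $\chi$ is positive and strictly convex on $[0,1)$, and tends to zero as $w\to1$. Both $\chi$ and $\chi'$ are continuous in $(w,\Gamma,T)$.*

The proof is in Appendix B. The comparison works by replacing $\chi$ with one of its chords, which is the susceptibility of a rescaled classical spin.

**Theorem 3.** *Let $f$ be any function that is homogeneous of degree $p$. Let $\Gamma>0$, $T\ge0$ and $0\le-d\le u<1$. There are $\kappa\ge1$, $\tilde T>0$ and $\rho\ge0$, continuous in $(u,d,\Gamma,T)$ and with $\kappa u<1$, such that the following holds. The SRA landscape $\tilde\Phi$ with parameters $\tilde J=J/\kappa^p$, $\tilde h=(h+\rho)/\kappa$ and $\tilde T$ satisfies*

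$$\tilde\Phi(\kappa u',\kappa d')-\tilde\Phi(\kappa u,\kappa d)\ \ge\ \Phi(u',d')-\Phi(u,d) \tag{18}$$

*for all $|u'|,|d'|\le1/\kappa$. If $|d|<u$, the difference of the two sides has a positive definite Hessian at $(u,d)$.*

*Proof.* The function $\tilde K(v)=\tilde T\int_0^{\kappa v}\operatorname{artanh}$ has $\tilde K''(v)=1/\ell(v^2)$, where $\ell(w)=(1-\kappa^2w)/(\kappa^2\tilde T)$ is linear. Suppose first that $|d|<u$. We choose $\kappa$ and $\tilde T$ so that

$$\int_{|d|}^u(\tilde K''-K'')\,\mathrm dv=\int_{|d|}^uv\,(\tilde K''-K'')\,\mathrm dv=0. \tag{19}$$

To see that this is possible, consider the mean of $v$ under the density on $[|d|,u]$ proportional to $1/(1-\kappa^2v^2)$. It increases strictly with $\kappa$ and tends to $u$ as $\kappa\to1/u$. At $\kappa=1$ it is at most the mean under the density proportional to $K''$, because Lemma 2 makes $(1-w)/\chi(w)$ increasing. Exactly one $\kappa\in[1,1/u)$ therefore matches the means, and $\tilde T$ then matches the total masses. Both depend continuously on the data.

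Put $R(v)=\tilde K(v)-K(v)-\rho v-\text{const}$, with $\rho$ and the constant chosen so that $R=R'=0$ at $|d|$. By Eq. (19), $R=R'=0$ at $u$ as well.

We now count sign changes, a standard device for moment inequalities [9]. The sign of $R''$ is that of the strictly convex function $\chi-\ell$, and Eq. (19) forces at least two sign changes in $(|d|,u)$. So there are $|d|<v_1<v_2<u$ with $R''>0$ on $[0,v_1)$ and $(v_2,1/\kappa)$, and $R''<0$ between them.

On each outer interval, $R$ is convex and has a double zero, so it is nonnegative. On the middle interval it is concave with nonnegative end values. Moreover $\rho=\int_0^{|d|}R''\ge0$, and $R(-v)=R(v)+2\rho v$. Thus $R\ge0$ on $[-1/\kappa,1/\kappa]$. Homogeneity gives

$$\tilde\Phi(\kappa u',\kappa d')-\Phi(u',d')=(1-x)R(u')+xR(-d')+\text{const}, \tag{20}$$

which proves both claims.

If $|d|=u$, take $\ell$ to be the tangent to $\chi$ at $u^2$. Its zero $1/\kappa^2$ lies in $(u^2,1]$, and $R''\ge0$ everywhere, so Eq. (18) again follows. The earlier $\ell$ is the chord through $v_1^2$ and $v_2^2$, which converges to this tangent as $u-|d|\to0$. This gives continuity. ∎

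In particular, local minima map to local minima, and unique global minimizers map to unique global minimizers.

The failure proof for SRA used only one global minimizer with $d=0<u$. By Lemma 1 and Theorem 3, every transition-free path in the full space $(J,h,\Gamma,T)$ supplies one. *At fixed $\alpha$, tuning the field and the temperature together therefore gives the same asymptotic reach as SRA alone.*

### B. Dynamics

Let each spin attempt Metropolis flips at unit rate, starting from the marked state. We say that SRA *finds the ground state* if some $N$-independent piecewise-constant schedule, ending at $s=1$, has the following properties with probability tending to one as $N\to\infty$. For any fixed $\delta>0$ it reaches $m>1-\delta$ in time $O(1)$, and it reaches the exact ground state in time $O(\log N)$.

**Lemma 3.** *Suppose that a continuous SRA path with $T>0$ begins at a point with $h>0$ and $J\le h/(4p^2)$. Suppose that it carries a continuous branch of nondegenerate local minima ending at $d=0<u$. Then SRA finds the ground state.*

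*Proof.* The local fields on the two groups are $z_u=h+Jp(m^n+\alpha q^n)$ and $z_d=-h+Jp(m^n-\alpha q^n)$. Stationary points are the fixed points of $(u,d)\mapsto(\tanh(z_u/T),\tanh(z_d/T))$.

If $J\le h/(4p^2)$, then $|z_u|,|z_d|\ge h/2$. Since $T^{-1}\operatorname{sech}^2(z/T)\le1/|z|$, the map has Lipschitz constant at most $4Jpn/h<1$ in the maximum norm. The stationary point is then unique.

Kurtz's theorem [10] applies to Markov processes with jumps of size $O(1/N)$, total rate $O(N)$, and drift converging uniformly to a Lipschitz vector field. It states that they converge in probability to the flow of that field, uniformly on bounded time intervals. Here the flow is

$$\dot v=\big(1+e^{-2|z_v|/T}\big)\big(\tanh(z_v/T)-v\big),\qquad v\in\{u,d\}. \tag{21}$$

It enters and remains in a compact part of the open square, and it strictly lowers $\Phi$ except at stationary points. At the first point of the path it therefore converges to the branch.

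By compactness and nondegeneracy, each minimum on the branch attracts a ball of some common radius. Finitely many steps along the path, each held for a finite time, bring the system arbitrarily close to the final point $(u,0)$.

Now set $s=1$, so that $h=T=0$. Because $\alpha<1$, both local fields are bounded below by a positive constant on $\{u'\ge u/2,\ d'\ge-\delta'\}$ for small $\delta'$. In this region no up spin flips, and each down spin flips at unit rate. The system never leaves the region, and the stated times follow. ∎

**Theorem 4.** *In the model of Eq. (3), SRA finds the ground state in each of the following cases.*

*(a) For any odd $p\ge3$: some path, with arbitrary temperature $T(t)\ge0$ and with $\Gamma(t)>0$ for $0<t<1$, has an escaping branch. If that branch consists of unique global minimizers, then SRA also has a transition-free path from $s=\lambda=0$ to a state with $d=0<u$.*

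*(b) For any $\eta\in(0,1)$: $p\ge p_0(\eta)$ and $x\le4(1-\eta)/[(1+\alpha)p\log p]$. Here $p_0$ does not depend on $\alpha\in[0,1)$.*

*Proof.* (a) On $(0,t_1]$ the branch has $0\le-d\le u$. Theorem 3 maps it to a continuous branch of SRA minima ending at $(\kappa u,0)$.

These minima are nondegenerate. This is immediate where $|d|<u$. Where $d=-u$, Eq. (7) gives $J=0$ or $u=d=0$, and in both cases the interaction does not contribute to the Hessian.

Since $\tilde J/\tilde h\le J/h\to0$ as $t\to0$, Lemma 3 applies from a small $t_0>0$ onward. For the last claim, join the image of $t_0$ to $(J,h,T)=(0,1,0)$ by a straight segment. The minimizer is unique along it by the contraction estimate above.

(b) Set $T=1$, $b=\frac12(1+\eta)\log p$ and $u=\tanh b$. Let $d=-\tanh\beta$, with $\beta$ decreasing from $b$ to $0$, and define $J$ and $h$ by Eq. (7). The path starts at $J=0$, $h=b$. Our hypothesis gives $(1+\alpha)pxb\le2(1-\eta^2)$. All estimates below are uniform in $\alpha$ and $\beta$.

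For $\beta<b$, the requirement $h\ge0$ reads

$$n\log\frac qm\le\log\frac{b+\beta}{b-\beta}+\log\frac1\alpha .$$

The left side is at most $(1+o(1))2px|d|\le4|d|/[(1+\alpha)b]$. The first term on the right is at least $2|d|/b$. Once $b\ge2$, these differ by at most $1-\alpha\le\log(1/\alpha)$, so $h\ge0$.

In the variables of Eq. (8), the Hessian divided by $pb/2$ is bounded below by

$$\operatorname{diag}\left(\frac{2}{pb(1-u^2)},\ \frac2{pxb}\right)-(1+o(1))\begin{pmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{pmatrix}.$$

The first entry of the diagonal matrix is at least $p^\eta/(2b)$, which diverges. The second is at least $(1+\alpha)/(1-\eta^2)$. The Hessian is thus positive definite for large $p$, and Lemma 3 applies. ∎

For example, take $\alpha=1-1/p$ and $x=1/(p\log p)$ with $p$ large. Then $(1-2x)^n<\alpha$, so the marked state is a strict local minimum of $H_0$. SRA escapes it by Theorem 4(b). By Theorem 1, zero-temperature ARA has no escaping branch, not even a metastable one.

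### C. A model with the opposite ordering

Theorem 3 assumes that $f$ is homogeneous and that $d\le0$. When both assumptions are dropped, the phase diagrams can be ordered the other way.

**Theorem 5.** *Let $H_0=-Nf(m)$ with $f=m^3+m^P/P$ and $P>3$ odd. ARA succeeds for all $x\le1/30$. If $\log(2P-1)>16e$, then SRA fails for all $1/P\le x<1/2$.*

*Proof.* The two facts of Sec. II still hold, with $\alpha=0$ and with $pm^n$ replaced by $f'(m)$.

For ARA, move along $s=0$ to $\lambda=1/2$, and then raise $s$ to $1$. Normalize $h=\Gamma=1$, so that $v(z)=z/\sqrt{1+z^2}$. Stationary points correspond to solutions $z\ge0$ of

$$J=\frac z{f'(M(z))},\qquad M(z)=(1-x)v(z+1)+xv(z-1)\ge\frac{1-2x}{\sqrt2}.$$

It suffices to show that $J$ increases strictly with $z$, which follows if $zM'f''/f'<1$. First,

$$\frac{mf''}{f'}\le2+\frac{(P-3)m^{P-3}}3\le2+\frac1{3e(1-m)}.$$

Next, $v'=(1-v^2)/\sqrt{1+z^2}$ and $z^2\le2[1+(z\pm1)^2]$. These give $zM'\le2\sqrt2(1-M)$ and $zv'(z-1)\le\sqrt2$. Also $zv'(z+1)<1/10$, its maximum being at $z=(\sqrt{17}-1)/4$. Therefore, for $x\le1/30$,

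$$\frac{zM'f''}{f'}\le\frac{\sqrt2/5+4x+4/(3e)}{1-2x}<1.$$

For SRA, a successful path must pass through $m=1-1/P$. There $T>0$, since minima at $T=0$ have $m=1$ or $m=1-2x$. From $x(1-d)\le1/P$ we get $d\ge0$. Stationarity and stability then give

$$2Jf'\ge T\operatorname{artanh}m,\qquad T\ge Jf''\big[(1-x)(1-u^2)+x(1-d^2)\big]\ge\frac{Jf''}P.$$

Since $f''/P\ge m^{P-1}\ge1/e$ and $f'\le4$, these imply $\log(2P-1)\le16e$. ∎

We have not optimized the constants. The theorem concerns phase diagrams only: as in the pure $p$-spin model, descent from the marked state solves this problem.

## V. Conclusion

The close agreement between ARA and SRA at small $p$ does not persist as the wells become narrow. In the two-pattern model at fixed $\alpha$, the reach of SRA exceeds that of ARA by a factor of order $\sqrt p/\log p$. The exponent is set by how quickly a spin saturates in a strong field. At every odd $p\ge3$, convexity of the susceptibility lets a rescaled classical spin reproduce the escape from the marked state, even when ARA is assisted by a tunable temperature.

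The mixed model shows where the transverse field can do better. Its obstacle lies next to the ground state, where the magnetization responds more abruptly to thermal fluctuations than to quantum ones.

It remains open whether, for Eq. (3) at every $p$, the SRA path of Theorem 4(a) can be continued to $s=1$ without a transition. It would also be worth testing in disordered models whether the position of the bottleneck, near the guess or near the solution, predicts which protocol performs better.

## Appendix A: Transition-free paths

### 1. A sufficient condition

Set the strength of the fluctuations to one. Each $\varphi$ used in this appendix equals $v$ plus higher odd powers with nonnegative coefficients, and diverges at $v=1$. This has three consequences.

First, $v\varphi'/\varphi$ is increasing on $(0,1)$, so $U_u(a)$ is nondecreasing in $u$ for each admissible $a\ge-p$.

Second, $K$ is a convex function of $v^2$, which gives

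$$D(d'|d)\ge\frac{\varphi(d)}{2d}(d'-d)^2\ge\tfrac12\max(1,|\varphi(d)|)\,(d'-d)^2. \tag{A1}$$

For the entropy, the first inequality goes back to Hoeffding [11].

Third, $U_u'$ is increasing and convex for $a\ge-p$, and vanishes at zero. For $\delta>0$ and $a\le a_+$ with $a_+\ge0$, we can therefore compare it with $E'$ using

$$|U_u'(a)|\ge|U_u'(-\delta)|\min(|a|/\delta,1),\qquad |E'(a)|\le e^{a_+}\min(|a|,1). \tag{A2}$$

**Lemma 4.** *Fix $\alpha$ and $0<y<1/(1+\alpha)$. Let $x$ and $u_p<1$ depend on $p$, with $p(1-u_p)$ bounded, and put $b=\varphi(u_p)$. Suppose that, on the range $-p\le a\le p(1/u_p-1)$:*

1. *$U_{u_p}\ge\mu E$ for large $p$, for some constant $\mu>1+\alpha$;*
2. *$\liminf2U_{u_p}(a_p)/a_p^2\ge1/y$ whenever $0\ne a_p\to0$.*

*If also $\limsup pxb<2L(y)$, then the protocol succeeds for all large $p$.*

*Proof.* Let $(\varphi(u),\varphi(d))$ run first along $(b,\beta)$ for $-b\le\beta\le1$, and then along $(tb,t)$ for $1\le t<\infty$. Define $J\ge0$ and $h$ by Eq. (7).

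Since $b\to\infty$, we have $px\to0$. Hence $m_0$, $m/m_0$, $q/m_0$ and $(q/m)^p$ all tend to one, uniformly along the path. Since $\varphi(d)/\varphi(u)\le1/b$, we get $2h\ge\varphi(u)(1-\alpha-o(1))>0$. The path starts at $J=0$, and we join it to $s=\lambda=0$ along $J=0$, where the minimizer is unique.

Every global minimizer has $|d'|\le u'$, so we consider only such competitors. For them, the arguments of $E_p$ in Eq. (16) are at least $-p$, a range on which $0\le E_p\le E$. Also $a$ is bounded above, and $|c|\le2px/m_0\to0$. The quantity $aE'(a)/E(a)$ is bounded on every half-line $a\le a_+$. Together with Eq. (A1), this gives, uniformly,

$$W\le(1+o(1))\big[E(a+c)+\alpha E(a-c)\big],\qquad S\ge U_{u_p}(a)+\frac{m_0c^2}{pxb}.$$

We claim that for large $p$, $S>(1+1/p)W$ at every point of the path and for every such $(a,c)\ne0$. Otherwise take a sequence of violations.

If $|a|$ stays away from zero on a subsequence, then $W\le(1+\alpha+o(1))E(a)$, contradicting condition 1. If $a\to0$, choose $\zeta$ strictly between $\limsup pxb$ and $2L(y)$. Condition 2 then gives

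$$\frac{a^2}y+\frac{2c^2}\zeta\le(a+c)^2+\alpha(a-c)^2+o(a^2+c^2),$$

contradicting the positive definiteness of $\mathsf M(y,\zeta)$. This proves the claim, and with it the uniqueness of the minimizer.

The claim also gives

$$\Phi(u',d')-\Phi(u,d)\ge\frac Jp\big[m'^p-m^p-pm^n(m'-m)\big].$$

Divide by $t$ and let $t\to\infty$. The normalized parameters converge to a point with $J>0$ and no fluctuations, where minimizers have $u'=1$. The limiting inequality shows that the all-up state is the unique minimizer there. It minimizes $q$ on the edge $u'=1$, so it remains the unique minimizer as we lower $h$ to zero. ∎

### 2. ARA

Equation (A2) also holds with $V_y$ in place of $U_u$, and $|V_y'(-1)|\to2$ as $y\to0$. So $V_y\ge(1+\alpha)E$ for small $y$. Expanding at $a=0$ shows that this inequality requires $y\le1/(1+\alpha)$. The condition is closed, so $y_\alpha$ exists.

Fix $y<y_\alpha$ and take $u_p=1/(1+y/p)$. Then $b\sim\sqrt{p/(2y)}$, and

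$$\frac{\varphi(u_p(1+\sigma/p))}{\varphi(u_p)}=\sqrt{\frac y{y-\sigma}}\cdot\Big(1+\frac\sigma p\Big)\sqrt{\frac{2p+y}{2p+y+\sigma}}.$$

The factor after the dot increases with $\sigma\ge-p$ and equals one at zero. Hence $U_{u_p}\ge V_y$, which gives condition 2.

The formula $V_y=2a^2/(\sqrt y+\sqrt{y-a})^2$ shows that $V_y>V_{y_\alpha}\ge(1+\alpha)E$ for $0\ne a\le y$. The ratio $V_y/E$ tends to $1/y$ at zero and to $2$ at $-\infty$, and both limits exceed $1+\alpha$. This gives condition 1.

ARA therefore succeeds if $\limsup xp^{3/2}<2\sqrt{2y}L(y)$. Optimizing over $y<y_\alpha$ gives $C_\alpha$.

For $\alpha=0$ and $y=1/3$, put $r=y-a$. Then $V_y'-E'$ has the sign of $2\sqrt y-\sqrt r\,(1+e^{y-r})$. This expression vanishes at $r=y$ and decreases in $r$, because $1+(1-2r)e^{y-r}\ge1-2e^{y-3/2}>0$. So $V_y\ge E$. Hence $y_0\ge1/3$ and $C_0=\sqrt{32/27}$.

### 3. SRA

For $\eta'>0$, take $b=(1+\eta')(\log p)/(1-\alpha)$ and $u_p=\tanh b$. Then $p(1/u_p-1)\to0$. For fixed $\delta$,

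$$|U_{u_p}'(-\delta)|\ge2-\frac{\log(2p/\delta)}b\ \longrightarrow\ 2-\frac{1-\alpha}{1+\eta'}>1+\alpha.$$

Equation (A2) gives condition 1 with $\delta=1$, and condition 2 with $\delta=y$. Thus SRA succeeds if $\limsup xp\log p<2L(y)(1-\alpha)/(1+\eta')$. Letting $y,\eta'\to0$ completes the proof of Theorem 2.

### 4. Power-law tails

Let $\varphi(v)=v(1-v^2)^{-1/k}$ with $k>1$. Lemma 1 holds with the same proof. At the halfway point, $y<1$ forces $1-u^2=O(1/p)$, and then $\zeta\le2$ forces $x=O(p^{-1-1/k})$.

Conversely, take $u_p=1/(1+y'/p)$. Then $b$ is of order $p^{1/k}$, and

$$|U_{u_p}'(-\delta)|\to2-2\big[y'/(y'+\delta)\big]^{1/k}.$$

For small fixed $y'$, Eq. (A2) gives both conditions of Lemma 4 with $y=1/4$. The protocol thus succeeds for $x$ up to a positive multiple of $p^{-1-1/k}$.

## Appendix B: Convexity of the susceptibility

Write $t=z^2$, $r=t+\Gamma^2$ and $G(r)=\tanh(\sqrt r/T)/\sqrt r$. Equation (4) gives

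$$w=tG^2,\qquad \chi=G+2tG',\qquad \frac{\mathrm dw}{\mathrm dt}=G\chi.$$

Positivity of $\chi$, its limit at $w=1$ and the continuity claims follow from Eq. (4) and these formulas. Convexity is explicit at $T=0$. For $T>0$ we rescale to $T=1$.

Differentiating at fixed $\Gamma$ gives $\frac{\mathrm d}{\mathrm dt}\frac{\mathrm d\chi}{\mathrm dw}=\Pi/(G\chi)^2$, where

$$\Pi(t,r)=(5G''+2tG''')\,G\,(G+2tG')-(3G'+2tG'')\big[4GG'+2t(G'^2+GG'')\big].$$

At fixed $r$ this is a polynomial in $t$ of degree at most two. It vanishes at $t=r$, since there $\Gamma=0$ and $\chi=1-w$. So $\Pi=(r-t)\Lambda(t,r)$ with $\Lambda$ affine in $t$. It suffices to prove $\Lambda>0$ at $t=0$ and at $t=r$.

*The endpoint $t=0$.* Put $B=1/G=\sqrt r\coth\sqrt r$ and $\omega=2\sqrt r$. Then

$$\Pi(0,r)=G(5GG''-12G'^2)=G^5(-5BB''-2B'^2),$$

and direct differentiation gives

$$-5BB''-2B'^2=\frac{3\sinh^2\omega+9\omega\sinh\omega-5\omega^2\cosh\omega-7\omega^2}{16\,r\sinh^4\sqrt r}.$$

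The numerator equals

$$\sum_{j\ge4}\Big(\tfrac32\,4^j+28j-20j^2\Big)\frac{\omega^{2j}}{(2j)!},$$

and every coefficient is positive.

*The endpoint $t=r$.* Since $r-t=\Gamma^2$, we expand to first order in $\Gamma^2$ at fixed $z>0$. With $\tau=\tanh z$,

$$v=\tau+\frac{\Gamma^2}2\,\partial_z\frac\tau z+O(\Gamma^4),\qquad \chi+w=1-\Gamma^2\,\frac{z-\tau}{z^3}+O(\Gamma^4).$$

These functions are analytic in $z$ and $\Gamma^2$, so the expansions may be differentiated. Dividing $\partial_z(\chi+w)$ by $\partial_zw$ gives

$$\frac{\mathrm d\chi}{\mathrm dw}=-1+\frac{\Gamma^2}2\,(z\coth z)\,\frac{z\cosh2z+2z-\frac32\sinh2z}{z^5}+O(\Gamma^4).$$

The last fraction equals $\sum_{j\ge2}(2j-2)4^jz^{2j-4}/(2j+1)!$. Both it and $z\coth z$ are positive and have positive derivative for $z>0$. The coefficient of $\Gamma^2$ therefore has positive derivative, which means $\Lambda(r,r)>0$. This proves Lemma 2. ∎
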